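\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\lin}{_{\mathrm{lin}}}
\newcommand{\itp}{_{\mathrm{int}}}
\newcommand{\mon}{_{\mathrm{mon}}}
\newcommand{\wc}{_{\mathrm{wc}}}

\title{The Price of Interpolation Under Class Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the best worst-class error of any interpolating linear learner on an overparameterized Gaussian mixture with arbitrarily correlated means and arbitrary class proportions. Between two classes, interpolation divides the squared signal-to-noise ratio by at most one plus the ratio of their sizes, and this factor is attained. For any fixed number of classes, bounded imbalance lets interpolators learn every mixture that linear learners can. Unbounded imbalance always admits a mixture on which every interpolator has limiting error at least $1/2$ while another linear learner has vanishing error. The barrier extends to early stopping, kernel machines and a family of two-layer networks. In a latent variable model, it also makes decoupled representation learning strictly more powerful than linear interpolation.
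\end{abstract}

\section{Introduction}

Rare classes are often the ones that matter most, and overparameterized models tend to serve them poorly. Such a model fits every training example, after which re-weighting the examples barely changes what it learns \cite{soudry,byrd}. The prevailing remedy is to keep fitting the data but to change how they are fit, using class-dependent margins, temperatures or logit offsets \cite{cao,ye,menon,kini,behnia}.

Mor and Carmon \cite{mor} compared margin adjustment (MA), logit adjustment (LA) and class-dependent temperature (CDT) in a high-dimensional Gaussian mixture with orthogonal means. They found that well-tuned MA and LA both cope with imbalance, and that neither is always better. They contrasted this with spurious correlations, where an information-theoretic barrier defeats interpolating linear learners \cite{wald}, and took their results to indicate that class imbalance has no such barrier. This raises a question about the whole program of loss design: what is the best that \emph{any} way of fitting imbalanced data can achieve, and is it as good as not fitting them?

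We show that the barrier does exist once the means may be correlated, and that imbalance is exactly what causes it. For an illustration, take unit noise in $\R^d$, a majority class with mean $\mu_1$ and $N_1$ examples, and a minority class with mean $2\mu_1$ and a handful of examples. Let $g=\|\mu_1\|^2$, with $1\ll g\ll\sqrt d$, and score each point by its inner product with the majority centroid. Up to fluctuations of order $\sqrt{g+d/N_1}$, fresh majority points score $g$ and fresh minority points score $2g$. Majority \emph{training} points score $g+d/N_1$, because they helped form the centroid. When $g\ll d/N_1\ll g^2$, the threshold $3g/2$ therefore has test error tending to $0$ and training error tending to $1$. We prove that on this instance no linear learner that fits the data beats a coin toss (Table~\ref{tab}).

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
& $N_1\ll d/g^2$ & $d/g^2\ll N_1\le(1-\epsilon)d/g$ & $(1+\epsilon)d/g\le N_1\ll d$\\
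\midrule
All linear learners & $1/2$ & $0$ & $0$\\
Linear interpolators & $1/2$ & $1/2$ & $0$\\
MA, LA, CDT, RBF SVM & $\ge1/2$ & $\ge1/2$ & $\ge1/2$\\
\bottomrule
\end{tabular}
\caption{\textbf{The barrier in a two-class example.} Limiting worst-class error of the best method in each family when $\mu_2=2\mu_1$, $\|\mu_1\|^2=g\to\infty$ and $N_2\ll d/g^2$. The last row allows any tuning and stopping time. See Proposition~\ref{prop:thresholds} and Theorem~\ref{thm:monotone}.}\label{tab}
\end{table}

\paragraph{Our contribution.}
We consider $c$ classes and $N=o(d)$ examples, with no restriction on the class proportions or the angles between the means. Our findings are as follows.
\begin{enumerate}
\item The optimal worst-class error over all interpolating linear learners equals, up to $o(1)$, the value of an explicit problem in dimension $2c$. In that problem, interpolation amounts to classifying $c$ specific points correctly (Theorem~\ref{thm:reduction}).
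\item For two classes whose sizes have ratio $R\ge1$, the worst-case price of interpolation is exactly a factor $1+R$ in squared signal-to-noise ratio. We also give a necessary and sufficient condition for there to be no price (Theorem~\ref{thm:price}).
\item For multiclass predictors the price is at most $9c^2N/N_{\min}$. Hence bounded imbalance never creates a barrier, whereas every sequence of class sizes with diverging imbalance admits one (Theorem~\ref{thm:multi} and Corollary~\ref{cor:dichotomy}).
\item Under the scaling of \cite{mor}, we find the exact tradeoff between training and test error. On the hard instances, a majority example helps only if the learner misclassifies it (Theorem~\ref{thm:tradeoff}).
\end{enumerate}

\paragraph{Going beyond interpolation and Gaussian classes.}
The barrier survives regularization, early stopping and several forms of nonlinearity. It holds for every classifier in which similarity to a training example counts in favor of that example's label (Theorem~\ref{thm:monotone}). Nor is it tied to a special arrangement of the means. When the features share a large unknown offset, it holds for arbitrary bounded low-dimensional class distributions. There, learning a representation from the majority class and then fitting a classifier on held-out data can succeed while all linear interpolators fail (Theorem~\ref{thm:latent}).

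\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:reduction} reduces it to finite dimension. Section~\ref{sec:analysis} derives the price of interpolation, and Section~\ref{sec:beyond} treats other learners and other data. Section~\ref{sec:discussion} covers related work and limitations. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $e_y$ for standard basis vectors, $(t)_+=\max\{t,0\}$ and $Q(t)=\mathbb P(\Nor(0,1)>t)$. Limits are taken as $d\to\infty$, and $o_P,O_P$ denote orders in probability.

\subsection{Hypothesis class and error metrics}
A linear predictor $(W,b)\in\R^{d\times c}\times\R^c$ gives class $y$ the score $\ip{w_y}{x}+b_y$. It \emph{assigns} $x$ to class $y$ if this score strictly exceeds all others, so ties count as mistakes. We let $\Err_y$ be the probability that a fresh point of class $y$ is not assigned to $y$. The \textbf{worst-class error} is $\Err\wc=\max_y\Err_y$.

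\subsection{Learning methods}
A \emph{linear learner} is any measurable, possibly randomized map from training sets to linear predictors. It is \emph{interpolating} if it almost surely assigns every training point to its own class. No margin is required. We compare
\[
\mathcal E\lin=\inf_{\text{linear learners}}\E\,\Err\wc
\qquad\text{and}\qquad
\mathcal E\itp=\inf_{\text{interpolating linear learners}}\E\,\Err\wc .
\]
Learners may depend on all model parameters below except the orientation $U$. Our lower bounds therefore cover perfectly tuned hyperparameters.

\subsection{Data model}
Given the label $y$, we draw $x\sim\Nor(\mu_y,I_d)$. The training set $\{(x_i,y_i)\}_{i\le N}$ has $N_y\ge1$ independent examples from class $y$, with centroid $\hat\mu_y$. We write $v_y=d/N_y$ for the mean squared error of this centroid, and $R=N_{\max}/N_{\min}$ for the imbalance ratio.

The means have an arbitrary Gram matrix $G\succeq0$ and an unknown orientation. That is, $[\mu_1,\dots,\mu_c]=UG^{1/2}$, where $U\in\R^{d\times c}$ is uniform among matrices with orthonormal columns. Since a learner can itself rotate the data at random, $\mathcal E\lin$ and $\mathcal E\itp$ are also the minimax errors over $U$.

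\paragraph{Scaling with dimension.}
The number of classes $c\ge2$ is fixed. The class sizes and $G$ may vary with $d$ in any way, subject to
\begin{equation}\label{eq:scaling}
N=o(d)\qquad\text{and}\qquad\|G\|=o(d).
\end{equation}
After multiplying its features by $\sqrt d$, the model of \cite{mor} is the special case with fixed class sizes and $G=\sqrt d\,\mathrm{diag}(s_1,\dots,s_c)$.

\section{Exact reduction}\label{sec:reduction}

\subsection{The reduced problem}
Define the following deterministic objects in $\R^{2c}$:
\[
\nu_y=(G^{1/2}e_y,\,0),\qquad a_y=(G^{1/2}e_y,\,\sqrt{v_y}\,e_y),\qquad H=\mathrm{span}(a_1,\dots,a_c),\qquad m_y=P_H\nu_y,
\]
where $P_H$ is the orthogonal projection onto $H$. Here $\nu_y$ represents the true mean, $a_y$ the training centroid, and $m_y$ the part of the mean that the data reveal.

The \emph{reduced problem} is to classify the known distributions $\Nor(m_y,I_{2c})$ with a linear predictor. Let $E\lin$ be the infimum of the worst-class error in this problem. Let $E\itp$ be the infimum over predictors that assign $a_y$ to class $y$ for every $y$.

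Call a matrix $\Psi\in\R^{2c\times d}$, computed from the training set and the learner's random seed, a \emph{reduction} if
\begin{equation}\label{eq:reduction}
\Psi\hat\mu_y=a_y,\qquad\Psi\mu_y=m_y+o_P(1)\quad\text{for all }y,\qquad\text{and}\qquad\Psi\Psi^\top=I+o_P(1).
\end{equation}

\begin{theorem}\label{thm:reduction}
Under \eqref{eq:scaling}:
\begin{enumerate}
\item[(i)] For every sequence of linear learners, the output weights have the form $W=\Psi^\top W^\circ$ for some reduction $\Psi$.
\item[(ii)] There is a reduction with $\Psi x_i=a_{y_i}$ for every training example.
\end{enumerate}
Consequently, $\mathcal E\lin=E\lin+o(1)$ and $\mathcal E\itp=E\itp+o(1)$.
\end{theorem}

See Appendix~\ref{app:reduction} for the proof. The $H$-component of the map in (ii) is the minimum-norm least squares fit of the targets $a_{y_i}$, and its other component only supplies randomization. Thus least squares followed by a low-dimensional affine correction attains both optima.

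\subsection{Pairs of classes}
Like \cite{mor}, we obtain explicit expressions by looking at two classes $y\ne k$ at a time. A \emph{pairwise learner} sees the entire training set and returns a hyperplane for deciding between $y$ and $k$. Its error is the larger of the two class errors, and it is interpolating if it strictly separates the training examples of these two classes. Define $t\lin=\frac12\|m_y-m_k\|$ and
\begin{equation}\label{eq:tint}
t\itp=\max_{\|w\|\le1,\;b}\Big\{\min\{\ip w{m_y}+b,\;-\ip w{m_k}-b\}\;:\;\ip w{a_y}+b\ge0\ge\ip w{a_k}+b\Big\}.
\end{equation}

\begin{corollary}\label{cor:pair}
The optimal expected error of pairwise learners is $Q(t\lin)+o(1)$, and that of interpolating pairwise learners is $Q(t\itp)+o(1)$. Moreover $E\lin\ge Q(t\lin)$ and $E\itp\ge Q(t\itp)$, with equality when $c=2$.
\end{corollary}

\section{Analysis of interpolating learners}\label{sec:analysis}

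We now compare the two reduced problems. The proofs for this section are in Appendix~\ref{app:analysis}.

\subsection{The price for a pair of classes}
Let $R_{yk}=\max\{N_y/N_k,N_k/N_y\}$. Let $q_y=\|\nu_y-m_y\|^2$ be the squared length of the part of $\mu_y$ that the data do not reveal.

\begin{theorem}\label{thm:price}
Fix two classes $y\ne k$.
\begin{enumerate}
\item[(a)] For every $G$ and all class sizes,
\[
\frac{t\lin^2}{1+R_{yk}}\le t\itp^2\le t\lin^2 .
\]
\item[(b)] For all class sizes with $N=o(d)$ and every $t>0$, there are Gram matrices satisfying \eqref{eq:scaling} for which $t\lin\to t$ and $t\lin^2/t\itp^2=(1+o(1))(1+R_{yk})$.
\item[(c)] If $t\lin>0$, then $t\itp=t\lin$ if and only if $|q_y-q_k|\le\|\mu_y-\mu_k\|^2$.
\end{enumerate}
\end{theorem}

By part (c), fitting the data hurts exactly when the gap between the estimation errors of the two means exceeds their squared distance. Since $0\le q_y\le\|\mu_y\|^2$, this never happens when $\ip{\mu_y}{\mu_k}\le0$. Models with orthogonal or antipodal means therefore cannot display this effect.

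\subsection{Multiclass predictors}
The best hyperplanes for the different pairs need not come from a single predictor $(W,b)$. The next result shows that making them consistent costs only a factor depending on $c$.

\begin{theorem}\label{thm:multi}
Let $t$ be the minimum of $t\lin$ over all pairs of classes. For every $G$ and all class sizes,
\[
Q(t)\le E\lin\le(c-1)Q(t)
\qquad\text{and}\qquad
E\itp\le(c-1)\,Q\bigg(\frac{t}{3(c-1)}\sqrt{\frac{N_{\min}}N}\bigg).
\]
\end{theorem}

\begin{corollary}[Imbalance characterizes the barrier]\label{cor:dichotomy}
Fix any sequence of class sizes with $N=o(d)$.
\begin{enumerate}
\item[(a)] If $R$ is bounded, then for all Gram matrices satisfying \eqref{eq:scaling}, $\mathcal E\lin\to0$ implies $\mathcal E\itp\to0$.
\item[(b)] If $R\to\infty$, there are Gram matrices satisfying \eqref{eq:scaling} with $\mathcal E\lin\to0$ and $\liminf\mathcal E\itp\ge\frac12$.
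\end{enumerate}
\end{corollary}

\subsection{Sample size thresholds}
We return to the example from the introduction.

\begin{prop}\label{prop:thresholds}
Let $c=2$, $\mu_2=2\mu_1$, $\|\mu_1\|^2=g\to\infty$, $N_2g^2=o(d)$ and $N_1=o(d)$. Then
\[
\mathcal E\lin\to\begin{cases}\frac12&\text{if }N_1g^2/d\to0,\\0&\text{if }N_1g^2/d\to\infty,\end{cases}
\qquad\quad
\mathcal E\itp\to\begin{cases}\frac12&\text{if }\limsup N_1g/d<1,\\0&\text{if }\liminf N_1g/d>1.\end{cases}
\]
\end{prop}

The obstacle is informational. If $g\gg\log N$, the bisector of the true means has vanishing error and separates the training set with high probability. Accurate interpolators exist, but below $N_1=d/g$ no learner can find one.

\subsection{Trading training error for test error}
Under the scaling of \cite{mor} we obtain closed forms, even for learners that fit only part of the data. Fix the class sizes, and let $G=\sqrt d\,S$ for a fixed $S\succeq0$. For a pair $y\ne k$, put $h_j=S_{jy}-S_{jk}$. Since $h_y\ge h_k$, we may swap $y$ and $k$ if needed so that $h_y\ge0$.

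\begin{theorem}\label{thm:tradeoff}
Let $n\in\{0,\dots,N_k\}$. Among pairwise learners that misclassify at most $n$ training examples from classes $y$ and $k$, the optimal expected error converges to
\[
Q\bigg(\frac12\sqrt{\bar n\,h_k^2+\textstyle\sum_{j\ne k}N_jh_j^2}\bigg),
\qquad\text{where}\qquad
\bar n=\begin{cases}N_k&\text{if }S_{ky}\le S_{kk},\\ n&\text{if }S_{ky}>S_{kk}.\end{cases}
\]
\end{theorem}

In the second case, the effective sample size of class $k$ is the number of its examples that the learner gets wrong. For instance, if $\mu_2=2\mu_1$ and $S_{11}=s>0$, the optimal error is $Q(\frac s2\sqrt{4N_2+n})$. It keeps decreasing until the entire majority class is misclassified.

\paragraph{Orthogonal means.}
For $S=\mathrm{diag}(s_1,\dots,s_c)$ the optimum is $Q(\frac12\sqrt{s_y^2N_y+s_k^2N_k})$, with or without interpolation. This confirms, pair by pair, the conclusion of Mor and Carmon within their model. It also gives a benchmark for their error formulas. Their formula for tuned LA with equal signals and no learned bias meets the optimum. Their formula for tuned MA without bias, $Q\big(((s_y^2N_y)^{-1}+(s_k^2N_k)^{-1})^{-1/2}\big)$, meets it only when $s_y^2N_y=s_k^2N_k$.

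\section{Beyond the basic model}\label{sec:beyond}

In this section $c=2$. We set $\tilde y_i=-1$ for class $1$ and $\tilde y_i=1$ for class $2$. The proofs are in Appendix~\ref{app:beyond}.

\subsection{Early stopping, kernels and two-layer networks}
Let $u_1,\dots,u_p\sim\Nor(0,I_d)$ be independent of each other and of everything else, where $p\ge0$. They model a random initialization. Call a classifier \emph{monotone} if it has the form
\[
\hat y(x)=\phi\big(\tilde y_1\ip{x_1}x,\dots,\tilde y_N\ip{x_N}x,\;\ip{u_1}x,\dots,\ip{u_p}x,\;\|x\|^2\big)\in\{1,2\},
\]
with $\phi$ nondecreasing in each of its first $N$ arguments. The function $\phi$ may depend on the training set, the $u_l$ and even the true means. The following are all monotone.
\begin{itemize}
\item Linear predictors trained from zero by (stochastic) gradient descent on any loss that decreases in the correct logit and increases in the other. Each step adds nonnegative multiples of the $\tilde y_ix_i$ to $w_2-w_1$. This includes MA, LA and CDT with any example weights, multiplicative weight decay, stopping time and post-hoc bias.
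\item Kernel machines $\sum_i\lambda_i\tilde y_iK(x_i,x)+b$ with $\lambda_i\ge0$ and $K$ decreasing in $\|x-x_i\|$, such as the RBF support vector machine with any class-dependent margins.
\item Networks $\sum_{l\le p}\alpha_l\psi(\ip{w_l}x+b_l)+b$ with nondecreasing activation $\psi$ and $w_l$ initialized to a multiple of $u_l$, trained by (stochastic) gradient descent on a decreasing function of the margin. We require that each $\alpha_l$ keep its sign, as when the output layer is fixed. Each step then adds nonnegative multiples of the $\mathrm{sign}(\alpha_l)\tilde y_ix_i$ to $w_l$.
\end{itemize}

\begin{theorem}\label{thm:monotone}
Assume \eqref{eq:scaling}, $p=o(d)$ and $G_{22}-G_{11}=o(\sqrt d)$, and let $\delta=\mu_2-\mu_1$. Every monotone classifier satisfies
\[
\Err\wc\ge Q(t\mon)-o_P(1),\qquad\text{where}\qquad
t\mon^2=\frac1{4d}\Big(\sum_{i\le N}(\tilde y_i\ip{x_i}\delta)_+^2+\sum_{l\le p}\ip{u_l}\delta^2\Big).
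\]
In particular, in the setting of Proposition~\ref{prop:thresholds} with $pg=o(d)$, we have $\Err\wc\ge\frac12-o_P(1)$ for every $N_1=o(d)$.
\end{theorem}

\subsection{Representation learning}
The example $\mu_2=2\mu_1$ relies on the position of the origin. We now remove this feature and allow structure within each class. Fix $r$ and two arbitrary distributions $P_1,P_2$ on the unit ball of $\R^r$. A point of class $y$ is
\[
x=Lu+\sqrt g\,U\zeta+\xi,\qquad\zeta\sim P_y,\quad\xi\sim\Nor(0,I_d),
\]
where now $[u,U]\in\R^{d\times(r+1)}$ is unknown and has independent $\Nor(0,1/d)$ entries. The term $Lu$ is an offset shared by all the data.

The \emph{two-stage learner} takes $\lfloor N_1/4\rfloor$ disjoint pairs of class-$1$ examples and computes the top $r$ principal directions of their differences, without centering. It projects all remaining examples onto these directions. It then returns a halfspace in $\R^r$ that minimizes the sum of the two empirical class errors on those examples.

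\begin{theorem}\label{thm:latent}
Suppose that $g\to\infty$, $L/g\to\infty$, $N_1g=o(d)$ and $N_2g^2=o(d)$.
\begin{enumerate}
\item[(a)] For all $P_1,P_2$, every linear learner that makes at most $n=o(d/g^2)$ training mistakes has $\E\,\Err\wc\ge\frac12-o(1)$. This holds even if the learner is told the latent $\zeta_i$ of every training example.
\item[(b)] Suppose also that a hyperplane strictly separates the supports of $P_1$ and $P_2$, that $P_1$ has nonsingular covariance, and that $N_1g^2/d\to\infty$ and $N_2\to\infty$. Then the two-stage learner has $\E\,\Err\wc\to0$.
\end{enumerate}
\end{theorem}

An offset as large as the noise, $L\asymp\sqrt d$, meets the assumption on $L$. In this regime the majority class reveals the relevant features, after which an arbitrarily slowly growing number of minority examples suffices. A linear interpolator cannot exploit this, and needs at least order $d/g^2$ minority examples.

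\section{Discussion}\label{sec:discussion}

\paragraph{Barriers to interpolation.}
The closest prior result is that of Wald et al.\ \cite{wald}. They show that linear interpolators with a prescribed normalized margin rely on a spurious feature, and so fail when its correlation with the label changes, while a two-stage method succeeds. We borrow their use of random orientation to discard directions outside the span of the data. Our barrier needs no spurious feature, no margin, and no change in the class-conditional distributions, and it comes with matching upper bounds.

Ranade and Sahai \cite{ranade} study a stylized regression model with a spike of strength $g$. They show that for $d/g^2\ll N\ll d/g$, small test error forces large squared training error, and they compute the exact tradeoff. The window in Table~\ref{tab} has the same form. Their predictors overshoot the labels, however, which is not a mistake in classification. Ours must get the labels wrong, and by Corollary~\ref{cor:dichotomy} only imbalance can make this necessary for vanishing error in a Gaussian mixture.

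Other lower bounds for all interpolators concern noisy labels, in regression \cite{muthukumar} and in classification \cite{wu,buna}. The latter bounds separate rates of convergence, and early stopping avoids them. Here the gap is between vanishing error and chance, and early stopping does not help.

\paragraph{Losses for imbalanced data.}
Analyses of interpolators on Gaussian mixtures typically study a particular loss, often with antipodal or orthogonal means \cite{wangm,kini,wangc,lyu,mor}. We optimize over all interpolators and all geometries. Chatterji et al.\ \cite{chatterji} give nonparametric problems in which no learner benefits from extra majority data. In our instances those data are valuable, but only to learners that decline to fit them. This complements Feldman's argument \cite{feldman} that fitting \emph{rare} examples can be necessary.

\paragraph{Optimal error in Gaussian mixtures.}
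Unconstrained Bayes errors are known for independent random means \cite{lelarge,thrampoulidis,loureiro}, and Tiomoko et al.\ \cite{tiomoko} optimize linear combinations of correlated centroids. The points $m_y$ correspond to the classical multivariate shrinkage estimate \cite{efron}. We regard the formula for $\mathcal E\lin$ as a version of these results. The contribution here is $\mathcal E\itp$ and its comparison with $\mathcal E\lin$.

\paragraph{Decoupled learning.}
Kang et al.\ \cite{kang} found that it helps to learn the representation and the classifier separately. Mor and Carmon proposed extending their model to address this. Theorem~\ref{thm:latent} gives such an extension, in which a decoupled method succeeds and no linear interpolator does. Its first stage uses a standard spectral argument at the familiar threshold $N_1g^2\gg d$; see, e.g., \cite{abbe}.

\paragraph{Limitations and future work.}
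Our results are asymptotic. They assume isotropic Gaussian noise, $N=o(d)$ and a fixed number of classes, and we have not tested how often real features lie in the hard regime. The pairwise price $1+R$ is sharp, but we do not know whether any dependence on $c$ is needed for multiclass predictors. Some restriction on the hypothesis class is unavoidable, since an arbitrary classifier can be patched at the training points. Whether deep networks trained by gradient descent escape the barrier remains open.

\appendix

\section{Reduction method}\label{app:reduction}

We use the following fact throughout the appendices \cite[Corollary 5.35]{vershynin}. For $n\le d$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.

\subsection{Proof of Theorem~\ref{thm:reduction}}

\paragraph{An approximate isometry.}
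Let $\Gamma\in\R^{d\times c}$ have columns $(\hat\mu_y-\mu_y)/\sqrt{v_y}$. Its entries are independent $\Nor(0,1/d)$ variables, independent of $U$. The matrix $F=[U,\Gamma]$ satisfies $F\nu_y=\mu_y$ and $Fa_y=\hat\mu_y$. The residuals $x_i-\hat\mu_{y_i}$ are independent of $F$.

Let $\Pi$ be either $I_d$ or the projection onto the orthogonal complement of the residuals. In both cases $\pi=\mathrm{tr}(\Pi)/d\to1$. We may write $U=\Gamma_0(\Gamma_0^\top\Gamma_0)^{-1/2}$, with $\Gamma_0$ an independent copy of $\Gamma$. Given $\Pi$, the matrix $[\Gamma_0,\Gamma]^\top\Pi[\Gamma_0,\Gamma]$ has mean $\pi I$ and entries of variance at most $2/d$. Likewise $\Gamma_0^\top\Gamma_0=I+O_P(d^{-1/2})$. Hence
\begin{equation}\label{eq:omega}
\Omega:=F^\top\Pi F=\pi I+O_P(d^{-1/2}).
\end{equation}

\paragraph{A family of reductions.}
Let the columns of $B,B_\perp\in\R^{2c\times c}$ be orthonormal bases of $H$ and $H^\perp$, and put $Y=FB$. The columns of $Y$ are fixed linear combinations of the centroids, so $Y$ is a function of the data. Let $O\in\R^{d\times c}$ be any function of the data and the seed with $O^\top O=I$, $O^\top Y=0$ and $\Pi O=O$. We claim that
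\[
\Psi=B(Y^\top\Pi Y)^{-1}Y^\top\Pi+B_\perp O^\top
\]
is a reduction. First, $\Psi Y=B$ and $\hat\mu_y=YB^\top a_y$, so $\Psi\hat\mu_y=a_y$. Second, by \eqref{eq:omega},
\[
\Psi\Psi^\top=B(B^\top\Omega B)^{-1}B^\top+B_\perp B_\perp^\top=I+o_P(1).
\]
Third, because the factors of $\pi$ cancel,
\[
\Psi\mu_y=B(B^\top\Omega B)^{-1}B^\top\Omega\nu_y+B_\perp O^\top\mu_y
=m_y+O_P\big(\sqrt{G_{yy}/d}\big)+B_\perp O^\top\mu_y .
\]
Given the data and the seed, the means have density proportional to $\exp(\sum_jN_j\ip{\hat\mu_j}{\mu_j})$ with respect to their prior. This law is invariant under orthogonal maps that fix the centroids. So the component of $\mu_y$ orthogonal to the centroids is spherically symmetric in a space of dimension $d-c$, and this space contains the columns of $O$. Therefore $\E\|O^\top\mu_y\|^2\le cG_{yy}/(d-c)\to0$, which proves the claim.

For (i), take $\Pi=I$ and choose $O$ so that the columns of $[Y,O]$ span a space containing the columns of $W$. This space is the row space of $\Psi$, so $W=\Psi^\top W^\circ$ for some $W^\circ$.

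For (ii), let $\Pi$ remove the residuals and take $O$ orthogonal to all training points. Then $\Psi(x_i-\hat\mu_{y_i})=0$, so $\Psi x_i=a_{y_i}$.

\paragraph{The optimal errors.}
For a fresh point $x$ of class $y$, we have $\Psi x\sim\Nor(\Psi\mu_y,\Psi\Psi^\top)$. By \eqref{eq:reduction}, this law is within $o_P(1)$ of $\Nor(m_y,I_{2c})$ in total variation. So the errors of $(\Psi^\top W^\circ,b)$ and the reduced errors of $(W^\circ,b)$ differ by $o_P(1)$, uniformly over $(W^\circ,b)$. The difference is bounded, so it also vanishes in expectation.

If $(W,b)$ interpolates, averaging its constraints shows that it assigns $\hat\mu_y$ to class $y$. Then $(W^\circ,b)$ assigns $a_y$ to class $y$. Applying (i) to a sequence of nearly optimal learners gives $\mathcal E\lin\ge E\lin-o(1)$ and $\mathcal E\itp\ge E\itp-o(1)$.

Conversely, compose a nearly optimal reduced predictor with the map in (ii). The result interpolates whenever the reduced predictor classifies all the $a_y$ correctly. This gives both upper bounds. \qed

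\subsection{Proof of Corollary~\ref{cor:pair}}
The same argument transfers pairwise learners to the reduced problem, where interpolation means strictly separating $a_y$ from $a_k$. A hyperplane with $\|w\|=1$ has reduced error $Q(\min\{\ip w{m_y}+b,-\ip w{m_k}-b\})$, and $w=0$ has error $1$. This gives the lower bounds $Q(t\lin)$ and $Q(t\itp)$.

For the upper bounds, take a maximizer in \eqref{eq:tint}; we may assume $w\in H$. Since $a_y\ne a_k$, mixing in an arbitrarily small amount of a strictly separating hyperplane with unit normal in $H$ makes the constraints strict. Adding a vector in $H^\perp$ then makes $\|w\|=1$ without changing any of the inner products. The unconstrained case is the same, without the mixing.

Finally, a multiclass predictor has worst-class error at least that of the hyperplane $(w_y-w_k,b_y-b_k)$, with equality when $c=2$. \qed

\section{Analysis of the reduced problem}\label{app:analysis}

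For $w=\sum_j\beta_ja_j\in H$, the definitions give
\begin{equation}\label{eq:basic}
\ip w{m_l}=\ip w{\nu_l}=\sum_j\beta_jG_{jl},\qquad\ip w{a_l-m_l}=v_l\beta_l,\qquad\|w\|^2\ge\sum_jv_j\beta_j^2 .
\end{equation}
For a pair $y\ne k$ we write
\[
\delta=\nu_y-\nu_k,\qquad w^*=P_H\delta=\sum_j\alpha_ja_j,\qquad D=\|\delta\|,\qquad\Delta=\|w^*\|=2t\lin\le D .
\]

\subsection{Collinear means}

\begin{lem}\label{lem:collinear}
Suppose that $\|\mu_k\|^2=g>0$, that $\mu_y=(1+\eta)\mu_k$ with $\eta>0$, and that all other means are orthogonal to $\mu_k$. Let $\lambda=g/v_k+(1+\eta)^2g/v_y$. Then
\[
4t\lin^2=\frac{\eta^2g\lambda}{1+\lambda},\qquad
2t\itp\ge\frac{\eta g-v_k}{\sqrt{g+v_k}},\qquad\text{and, if }\eta g<v_k,\qquad
2t\itp\le\frac{\eta(1+\eta)g}{(1-\eta g/v_k)\sqrt{v_y}} .
\]
\end{lem}

\begin{proof}
The vector $w=a_k/v_k+(1+\eta)a_y/v_y$ satisfies $\ip w{a_j}=\frac{1+\lambda}{\eta g}\ip\delta{a_j}$ for every $j$. Hence $w^*=\frac{\eta g}{1+\lambda}w$ and $\Delta^2=\ip{w^*}\delta=\eta^2g\lambda/(1+\lambda)$.

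The second claim is trivial unless $\eta g>v_k$. The inner products of $a_k$ with $m_k,a_k,m_y,a_y$ are $g$, $g+v_k$, $(1+\eta)g$ and $(1+\eta)g$. Use the direction $a_k$, whose norm is $\sqrt{g+v_k}$, with the threshold midway between $g+v_k$ and $(1+\eta)g$.

For the third claim, let $(w,b)$ attain \eqref{eq:tint} with $w=\sum_j\beta_ja_j$, and put $\gamma=\ip w{m_y-m_k}\ge2t\itp$. Since $t\itp\ge0$, we have $\ip w{a_k}\le-b\le\ip w{m_y}$. By \eqref{eq:basic}, this gives $v_k\beta_k\le\gamma$. Also $|\beta_y|\le v_y^{-1/2}$. Therefore
\[
\gamma=\eta g\big(\beta_k+(1+\eta)\beta_y\big)\le\frac{\eta g}{v_k}\gamma+\frac{\eta(1+\eta)g}{\sqrt{v_y}},
\]
and we solve for $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\paragraph{Part (a).}
The upper bound is immediate, and we may assume $\Delta>0$. Consider any nonzero $w=\sum_j\beta_ja_j$ with $\beta_y\ge0\ge\beta_k$ and $\ip w\delta\ge0$. By \eqref{eq:basic}, the threshold midway between $\ip w{m_y}$ and $\ip w{m_k}$ satisfies the constraints on $a_y$ and $a_k$. Thus
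\begin{equation}\label{eq:sign}
2t\itp\ge\ip w\delta/\|w\| .
\end{equation}
If $\alpha_y\ge0\ge\alpha_k$, take $w=w^*$ and we are done. Otherwise, after possibly swapping $y$ and $k$, we have $\alpha:=\alpha_k>0$.

Since $\ip{w^*}{a_y-a_k}=\ip\delta{a_y-a_k}=D^2$, identity \eqref{eq:basic} gives $v_y\alpha_y-v_k\alpha_k=D^2-\Delta^2\ge0$. So $\alpha_y\ge\alpha v_k/v_y$, and
\[
\Delta^2\ge v_k\alpha^2+v_y\alpha_y^2\ge\frac{v_k}{v_y}\,\alpha^2(v_y+v_k)\ge\frac{\alpha^2(v_y+v_k)}{R_{yk}} .
\]
Now move the offending weight from $k$ to $y$, by setting $w=w^*+\alpha(a_y-a_k)$. This vector has $\beta_k=0<\beta_y$. With $J=\Delta^2+2\alpha D^2+\alpha^2D^2$, we have
\[
\ip w\delta^2=(\Delta^2+\alpha D^2)^2\ge\Delta^2J,\qquad
\|w\|^2=J+\alpha^2(v_y+v_k)\le(1+R_{yk})J .
\]
By \eqref{eq:sign}, $4t\itp^2\ge\Delta^2/(1+R_{yk})$.

\paragraph{Part (b).}
Say $N_k\ge N_y$, so that $v_y=R_{yk}v_k$, and recall that $v_k\to\infty$. Apply Lemma~\ref{lem:collinear} with $g=v_k^{3/4}$ and $\eta=2t(1+1/R_{yk})^{-1/2}v_k^{-1/4}$, taking all other means to be zero. Then $\|G\|=o(d)$, and $\eta$, $\lambda$ and $\eta g/v_k$ all vanish. Hence
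\[
4t\lin^2=(1+o(1))\,\eta^2g^2\Big(\frac1{v_k}+\frac1{v_y}\Big)\to4t^2
\qquad\text{and}\qquad
4t\itp^2\le(1+o(1))\frac{\eta^2g^2}{v_y}.
\]
The ratio is at least $(1-o(1))(1+R_{yk})$, and part (a) gives the reverse inequality.

\paragraph{Part (c).}
The only hyperplane attaining $t\lin$ is the perpendicular bisector of $m_y$ and $m_k$. It satisfies the constraint on $a_k$ if and only if $\|a_k-m_k\|\le\|a_k-m_y\|$. Since $a_k\in H$, for every $j$ we have
\[
\|a_k-m_j\|^2=\|a_k-\nu_j\|^2-q_j=\|\nu_k-\nu_j\|^2+v_k-q_j .
\]
So the constraint reads $q_y-q_k\le D^2$. The constraint on $a_y$ is symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}
If $t=0$, the claims follow from Corollary~\ref{cor:pair}, the upper bounds being trivial for $c\ge3$. Assume $t>0$. The bounds on $E\lin$ follow from Corollary~\ref{cor:pair} and a union bound for the rule that picks the nearest $m_y$. For $E\itp$, put $\kappa=N/N_{\min}$ and $\tau=t/(3(c-1)\sqrt\kappa)$.

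\begin{lem}\label{lem:split}
Every set $\mathcal R$ of at least two classes has a partition into nonempty sets $\mathcal R_+,\mathcal R_-$ and an affine function $f_{\mathcal R}$ with unit gradient, such that $\pm f_{\mathcal R}(m_j)\ge\tau$ and $\pm f_{\mathcal R}(a_j)\ge\tau$ for all $j\in\mathcal R_\pm$.
\end{lem}

\begin{proof}
Choose $y,k\in\mathcal R$ to maximize $D=\|\nu_y-\nu_k\|$. We first find $w=\sum_j\beta_ja_j$ with
\begin{equation}\label{eq:split}
\beta_y\ge0\ge\beta_k,\qquad\beta_j=0\ \text{ for }j\in\mathcal R\setminus\{y,k\},\qquad\frac{\ip w\delta}{\|w\|}\ge\frac\Delta{3\sqrt\kappa}.
\end{equation}
Let $\bar v=d/N_{\min}$. If $D^2\ge\bar v$, take $w=a_y-a_k$. Then $\ip w\delta=D^2$ and $\|w\|^2\le3D^2$, so \eqref{eq:split} holds.

If $D^2<\bar v$, start from $w^*$. For each $j\in\mathcal R$, replace the term $\alpha_ja_j$ by $\alpha_ja_y$ if $\alpha_j\ge0$, and by $\alpha_ja_k$ otherwise. The resulting $w$ has the required coefficients. Because $D$ is the diameter, $\ip{\nu_k}\delta\le\ip{\nu_j}\delta\le\ip{\nu_y}\delta$ for all $j\in\mathcal R$. So no replacement decreases the inner product with $\delta$, and $\ip w\delta\ge\Delta^2$. By \eqref{eq:basic} and Cauchy--Schwarz, $\sum_j|\alpha_j|\le\Delta\sqrt{N/d}$. Also $\|a_i-a_j\|^2\le3\bar v$ for $i,j\in\mathcal R$. Hence $\|w\|\le\Delta(1+\sqrt{3\kappa})\le3\Delta\sqrt\kappa$, and \eqref{eq:split} holds again.

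Normalize $w$. Since $\Delta\ge2t$, we have $\ip w{m_y}-\ip w{m_k}\ge2(c-1)\tau$. Among the values $\ip w{m_j}$, $j\in\mathcal R$, that lie between these two, some consecutive pair differs by at least $2\tau$. Let $f_{\mathcal R}$ be $\ip w\cdot$ minus the midpoint of that pair, and partition $\mathcal R$ by the sign of $f_{\mathcal R}(m_j)$. Then $y\in\mathcal R_+$ and $k\in\mathcal R_-$. The claim for $a_j$ follows from $f_{\mathcal R}(a_j)=f_{\mathcal R}(m_j)+v_j\beta_j$.
\end{proof}

Applying the lemma recursively gives a binary tree with one leaf per class. We turn it into a linear predictor by separating scales, as in Daniely et al.\ \cite{daniely}. For $\Lambda>1$, give class $j$ the affine score
\[
z_j=\sum_{\mathcal R\ni j}\pm\Lambda^{-\mathrm{depth}(\mathcal R)}f_{\mathcal R},
\]
where the sum is over internal nodes and the sign records whether $j\in\mathcal R_+$ or $j\in\mathcal R_-$. If $j\in\mathcal R_+$ and $j'\in\mathcal R_-$, then $\Lambda^{\mathrm{depth}(\mathcal R)}(z_j-z_{j'})\to2f_{\mathcal R}$ pointwise as $\Lambda\to\infty$.

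It follows that a point strictly on the side of $j$ at every node above $j$ is assigned to $j$ for all large $\Lambda$. This applies to $a_j$, so the predictor is eventually feasible. It also applies to a draw from $\Nor(m_j,I)$, except with probability at most $(c-1)Q(\tau)$. Bounded convergence gives $E\itp\le(c-1)Q(\tau)$. \qed

\subsection{Proofs of Corollary~\ref{cor:dichotomy} and Proposition~\ref{prop:thresholds}}
For Corollary~\ref{cor:dichotomy}(a), Theorems~\ref{thm:reduction} and~\ref{thm:multi} show that $\mathcal E\lin\to0$ forces $t\to\infty$. Since $N/N_{\min}\le cR$ is bounded, they then give $\mathcal E\itp\to0$.

For (b), let $k$ be a largest class and $y$ a smallest one. Take $\mu_y=2\mu_k$ and $\|\mu_k\|^2=g$, where $g^2=v_k\min\{R,v_k\}^{1/2}$. Then $g\to\infty$, $g^2/v_k\to\infty$, $g/v_k\to0$ and $g^2/v_y\to0$. Give the other classes mutually orthogonal means of squared norm $d^{3/4}$, orthogonal to $\mu_k$.

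By Lemma~\ref{lem:collinear}, the pair $(y,k)$ has $t\lin\to\infty$ and $t\itp\to0$. For a pair containing another class $j$, projecting on $a_j$ gives $2t\lin\ge d^{3/4}/\sqrt{d^{3/4}+d}\to\infty$. So $E\lin\to0$ by Theorem~\ref{thm:multi}, and $\liminf E\itp\ge\frac12$ by Corollary~\ref{cor:pair}. Theorem~\ref{thm:reduction} completes the proof.

For Proposition~\ref{prop:thresholds}, use Lemma~\ref{lem:collinear} with $k=1$, $y=2$ and $\eta=1$. We have $g\lambda=(N_1+4N_2)g^2/d$ and $\frac12\min\{g,g\lambda\}\le4t\lin^2\le g\lambda$, which gives the limits of $\mathcal E\lin$. Next, $g/v_1=N_1g/d$ and $g/\sqrt{v_2}\to0$. So the lemma gives $t\itp\to0$ if $\limsup g/v_1<1$, and $t\itp\to\infty$ if $\liminf g/v_1>1$. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
Let $X$ have rows $x_i^\top$. Under this scaling, $XX^\top/d\to I_N$ and $\ip{x_i}{\mu_j}/\sqrt d\to S_{y_ij}$ in probability.

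\paragraph{Lower bound.}
We may assume $\|w\|=1$. Put $\theta_i=\ip w{x_i}/\sqrt d$, so that $\|\theta\|\le1+o_P(1)$. By Theorem~\ref{thm:reduction}(i), $w=\Psi^\top w^\circ$ with $\|w^\circ\|=1+o_P(1)$. Hence $\ip w{\mu_j}=\ip{w^\circ}{m_j}+o_P(1)$ and $\ip{w^\circ}{a_l}=\ip w{\hat\mu_l}$.

Let $V=\mathrm{diag}(v_1,\dots,v_c)$. The coefficient of $a_l$ in $m_j$ is $[(G+V)^{-1}G]_{lj}=(N_lS_{lj}+o(1))/\sqrt d$. Therefore
\begin{equation}\label{eq:theta}
\ip w{\mu_y-\mu_k}=\sum_i\theta_ih_{y_i}+o_P(1).
\end{equation}
The error is at least $Q(\frac12\ip w{\mu_y-\mu_k})$. If $h_k\le0$, Cauchy--Schwarz in \eqref{eq:theta} proves the claim.

Suppose $h_k>0$. It suffices to consider the event that the error is below $\frac12$. On this event $-b$ lies between $\ip w{\mu_k}$ and $\ip w{\mu_y}$, so $|b|=O(d^{1/4})$. A correctly classified example of class $k$ has $\theta_i<-b/\sqrt d=o(1)$, so it contributes at most $o(1)$ to \eqref{eq:theta}. At most $n$ examples of class $k$ remain, and Cauchy--Schwarz on the remaining terms proves the claim.

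\paragraph{Upper bound.}
For a fixed unit vector $\theta$, let $w=\sum_i\theta_ix_i/\sqrt d$ and $b=-\frac12\sum_i\theta_i(S_{y_iy}+S_{y_ik})$. The error converges to $Q(\frac12\sum_i\theta_ih_{y_i})$, and $\ip w{x_i}+b=\sqrt d\,(\theta_i+o_P(1))$.

Start from $\theta_i=h_{y_i}$. If $h_k>0$, set $N_k-n$ of the entries of class $k$ to zero. Replace the zero entries of class $y$ by $\epsilon$ and those of class $k$ by $-\epsilon$, and normalize. With probability tending to one, the hyperplane makes at most $n$ mistakes on the two classes. Otherwise return any separating hyperplane, which exists because the $x_i$ are linearly independent. Letting $\epsilon\to0$ gives the stated error. \qed

\section{Extensions}\label{app:beyond}

\subsection{Proof of Theorem~\ref{thm:monotone}}
Let $T$ have rows $\tilde y_ix_i^\top$ and $u_l^\top$, so that $\hat y(x)=\phi(Tx,\|x\|^2)$. On a $(d-2)$-dimensional subspace orthogonal to both means, $T$ is standard Gaussian. Hence its smallest singular value is at least $(1-o_P(1))\sqrt d$.

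Let $\delta'$ be the minimum-norm solution of
\[
\tilde y_i\ip{x_i}{\delta'}=(\tilde y_i\ip{x_i}\delta)_+\quad(i\le N),\qquad\ip{u_l}{\delta'}=\ip{u_l}\delta\quad(l\le p).
\]
Then $\|\delta'\|\le(2+o_P(1))t\mon$. Since $Q(t)\to0$ as $t\to\infty$, it suffices to prove the bound on the event $\|\delta'\|\le K$, for each fixed $K$.

Condition on everything except the test point. For $\xi\sim\Nor(0,I_d)$, let $x=\mu_2+\xi$ and $x'=\mu_1+\delta'+\xi$. The first $N$ coordinates of $Tx'$ are at least those of $Tx$, and the others are equal. By monotonicity,
\[
\hat y(x)\le\phi(Tx',\|x\|^2).
\]
We next replace $\|x\|^2$ by $\|x'\|^2$. Condition further on the projection of $\xi$ onto the span of $\mu_1,\mu_2$ and the rows of $T$. This fixes $Tx'$. It also makes $\|x\|^2$ and $\|x'\|^2$ two translates of one chi-square variable with $(1-o(1))d$ degrees of freedom. They differ by
\[
\rho=G_{22}-G_{11}-2\ip{\mu_1}{\delta'}-\|\delta'\|^2+2\ip\xi{\delta-\delta'} .
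\]
The chi-square density is unimodal with maximum $O(d^{-1/2})$, so the translates are within $O(|\rho|/\sqrt d)$ in total variation. Our assumptions give $\E_\xi|\rho|=o(\sqrt d)$. Hence $\Err_2\ge\mathbb P(\hat y(x')=1)-o(1)$.

Finally, class $1$ and $x'$ are Gaussians with identity covariance whose means are $\|\delta'\|$ apart. The Neyman--Pearson lemma gives $\Err_1+\mathbb P(\hat y(x')=1)\ge2Q(\|\delta'\|/2)$. This proves the first claim.

In the setting of Proposition~\ref{prop:thresholds}, $\delta=\mu_1$ and $G_{22}-G_{11}=3g=o(\sqrt d)$. With $Z\sim\Nor(0,1)$,
\[
4d\,\E\,t\mon^2=N_2(4g^2+g)+N_1g\,\E(Z-\sqrt g)_+^2+pg .
\]
Since $\E(Z-\sqrt g)_+^2\le e^{-g/2}$, the right-hand side is $o(d)$. So $t\mon=o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:latent}}

\paragraph{Part (a).}
We first show that a learner's correlation with the signal is determined by its correlation with the training noise, in the spirit of fingerprinting arguments \cite{bun}. Write $\bar U=[u,U]$, and let $Z$ have rows $(L,\sqrt g\,\zeta_i^\top)$. The data matrix is $X=Z\bar U^\top+\Xi$, with $\Xi$ standard Gaussian. We may assume that the output hyperplane $(w,b)$ has $\|w\|=1$ and that its positive side is class $2$.

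Let $C=dI+Z^\top Z$. Given $X$, $Z$ and the seed, Gaussian conditioning gives $\bar U^\top w\sim\Nor(C^{-1}Z^\top Xw,\,C^{-1})$. Moreover, $C\bar U^\top w-Z^\top Xw=d\,\bar U^\top w-Z^\top\Xi w$. With $\beta=\Xi w/d$, we obtain
\begin{equation}\label{eq:finger}
\bar U^\top w=Z^\top\beta+\varepsilon,\qquad\varepsilon\mid Z\sim\Nor(0,C/d^2),\qquad\|\beta\|\le\|\Xi\|/d=O_P(d^{-1/2}).
\end{equation}
Note that $Ng=o(d)$. The first coordinate of \eqref{eq:finger} reads $\ip uw=L\sum_i\beta_i+O_P(d^{-1/2}+L\sqrt N/d)$. Since $\|u\|=O_P(1)$,
\begin{equation}\label{eq:sum}
g\Big|\sum_i\beta_i\Big|=O_P\big(g/L+g\sqrt N/d\big)=o_P(1).
\end{equation}
Let $\gamma=\sqrt g\,\|U^\top w\|$. The last $r$ coordinates of $\varepsilon$ have expected squared norm at most $r/d+Ng/d^2=o(1/g)$. So \eqref{eq:finger} also gives
\begin{equation}\label{eq:gamma}
\gamma\le g\|\beta\|_1+o_P(1).
\end{equation}

The noiseless score $b+L\ip uw+\sqrt g\ip{U^\top w}\zeta$ is always within $\gamma$ of $b'=b+L\ip uw$. If $|b'|>\gamma$, all noiseless scores have the same sign, and one class has error at least $\frac12$. So consider the event $|b'|\le\gamma$, on which all noiseless scores lie in $[-2\gamma,2\gamma]$.

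The score of training example $i$ is its noiseless score plus $d\beta_i$. A correctly classified example of class $1$ therefore has $\beta_i\le2\gamma/d$. There are at most $N_2+n$ other examples. Hence
\[
\|\beta\|_1=2\sum_i(\beta_i)_+-\sum_i\beta_i\le\frac{4N_1\gamma}d+2\sqrt{N_2+n}\,\|\beta\|+\Big|\sum_i\beta_i\Big| .
\]
Substitute this into \eqref{eq:gamma}, and use \eqref{eq:sum} and $(N_2+n)g^2=o(d)$. We get $\gamma\le(4N_1g/d)\gamma+o_P(1)$, so $\gamma=o_P(1)$ on this event. The error is then at least $Q(2\gamma)=\frac12-o_P(1)$.

\paragraph{Part (b).}
Let $n_0=\lfloor N_1/4\rfloor$, which diverges because $g^2=o(d)$. The differences, divided by $\sqrt2$, form a matrix $X_0=\sqrt g\,Z_0U^\top+\Xi_0$ with $n_0$ rows, where $\Xi_0$ is standard Gaussian. In probability, $Z_0^\top Z_0/n_0\to\mathrm{Cov}(P_1)\succ0$ and $U^\top U\to I$. Also $\|\Xi_0U\|=O_P(\sqrt{n_0})$. Thus
\[
\big\|X_0X_0^\top-dI-gZ_0U^\top UZ_0^\top\big\|=O_P\big(n_0\sqrt g+\sqrt{n_0d}\big)=o_P(gn_0),
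\]
because $g\to\infty$ and $n_0g^2/d\to\infty$.

Let $J\Sigma K^\top$ be the best rank-$r$ approximation of $X_0$, in singular value form. The matrix $gZ_0U^\top UZ_0^\top$ has $r$ eigenvalues of order $gn_0$. By Weyl's inequality, with probability tending to one, all diagonal entries of $\Sigma^2-dI$ are positive and of order $gn_0=o(d)$. Compressing the last display to the columns of $J$ then shows that the smallest singular value of $J^\top Z_0$ is of order $\sqrt{n_0}$. Since $K=X_0^\top J\Sigma^{-1}$, the matrix
\[
A:=\sqrt g\,K^\top U=\sqrt g\,\Sigma^{-1}J^\top\big(\sqrt g\,Z_0U^\top U+\Xi_0U\big)
\]
has smallest singular value of order $g\sqrt{n_0/d}$, which diverges.

Condition on $[u,U]$ and the first stage. The held-out and test points are independent, and their projections have the form $K^\top x=LK^\top u+A\zeta+\Nor(0,I_r)$. After an invertible affine map, this is $\zeta$ plus noise of vanishing variance. The supports of $P_1$ and $P_2$ are compact and strictly separated, so some halfspace in $\R^r$ has error $o_P(1)$ on both classes.

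Halfspaces in $\R^r$ have VC dimension $r+1$, and both held-out samples grow without bound. So the empirical class errors converge to the true ones uniformly over halfspaces. The empirical minimizer therefore has error $o_P(1)$ on both classes. \qed

\end{document}
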